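# A Square-Root Rule and Computational Limits for Tabular Experience Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

Prioritized replay decides which state-action pairs receive Bellman updates. Existing regret-based criteria optimize one update at a time. We study the best possible *sequence* of weights in tabular MDPs with nonnegative rewards, zero initialization and exact Bellman targets. The cost is the cumulative value gap, which upper bounds the cumulative regret of the greedy policy. With $N$ pairs and horizon $H$, the fixed weights $w\propto\sqrt{d^{\pi^*}Q^*}$ are within a factor $O((1+\Gamma)\log(NH)/\zeta)$ of every adaptive strategy. Here $\Gamma$ measures how consistently trajectories follow an ordering of the pairs, and $\zeta$ is the relative action gap. For one-action MDPs with unit rewards, the factor is $O(H\log(NH))$. On this same class, no polynomial-time scheduler achieves a factor $O(H^c)$ unless P = NP, for some constant $c>0$. Assuming the Unique Games Conjecture and that NP has no quasi-polynomial algorithms, no such scheduler achieves $H^c\operatorname{polylog}N$ for any $c<1$. Under these assumptions, the square-root rule has the best possible horizon exponent.

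## 1 Introduction

Experience replay lets an agent choose where to spend its updates. Common choices favor large TD errors [2], accurate targets [3] or on-policy data [4]. Liu et al. [1] asked which choice is best for the return of the policy. They relaxed a one-step regret minimization problem and obtained weights that combine these three criteria. They also used the temporal ordering of states to estimate the accuracy of a target.

A one-step analysis does not say how close a rule comes to the best training run. An update that is useless now may make many later updates useful. In this paper, we compare against all sequences of weights, including those chosen with full knowledge of the MDP. We use weighted tabular value iteration from $Q_0=0$ with nonnegative rewards, as in the motivating experiment of [1]. The objective is the cumulative value gap, an upper bound on cumulative regret.

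We first show that replay is a subsequence problem: the reward at the end of a trajectory is credited to its start once the updates have spelled the trajectory backwards. For one-action MDPs, this determines the best fixed weights exactly. They follow a square-root rule.

We then bound what adaptivity can add. Apart from a logarithm and an action-gap factor, the gain of any strategy over the square-root rule is limited by the temporal ordering present in the MDP.

Finally, we show that this remaining gain is computationally out of reach in the worst case. The hardness holds with one action and unit rewards, so knowing $Q^*$, $\pi^*$ and $d^{\pi^*}$ does not help. Under the complexity assumptions stated in the abstract, it matches the horizon exponent of the square-root rule. A corollary transfers the hardness to the actual regret of the softmax policy used in [1].

## 2 Background

### 2.1 Preliminaries

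Consider a finite MDP with $N$ state-action pairs $x=(s,a)$, rewards $r(x)\in[0,1]$, initial distribution $\rho_0$, discount $\gamma\in(0,1)$ and horizon $H=1/(1-\gamma)$. Action sets may depend on the state. Fix a deterministic optimal policy $\pi^*$ with return $\eta^*>0$ and normalized discounted occupancy $d^{\pi^*}$. Let $P$ be its transition matrix on pairs. The Bellman operator is
$$\mathcal B^*Q(x)=r(x)+\gamma\,\mathbb E_{s'\mid x}\max_{a'}Q(s',a').$$
The *relative action gap* $\zeta$ is the largest number in $[0,1]$ such that $Q^*(s,a)\le(1-\zeta)V^*(s)$ for all $s$ and all $a\ne\pi^*(s)$. One-action MDPs have $\zeta=1$.

A *replay strategy* is a sequence $w=(w_1,w_2,\dots)$ of probability vectors on pairs. It produces
$$Q_0=0,\qquad Q_t(x)=Q_{t-1}(x)+w_t(x)\,(\mathcal B^*Q_{t-1}-Q_{t-1})(x).\tag{1}$$
Each update has total step size one, and a point mass is a single backup. Every adaptive rule for choosing the weights in (1) generates such a sequence. Define
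$$\varepsilon_t=1-\frac{\mathbb E_{s\sim\rho_0}\max_aQ_t(s,a)}{\eta^*},\qquad C(w)=\sum_{t\ge0}\varepsilon_t,\qquad \mathrm{OPT}=\inf_wC(w).$$
By induction, $Q_{t-1}\le Q_t\le\mathcal B^*Q_{t-1}\le\mathcal B^*Q_t$. Hence the greedy policy $\pi_t$ satisfies $Q_t\le Q^{\pi_t}\le Q^*$, and its regret is at most $\eta^*\varepsilon_t$.

A word *contains* another word if the latter is a subsequence, not necessarily contiguous.

### 2.2 Related Work

The closest work is [1]. Its one-step formulation has been extended to multi-agent learning [5]. The hindsight oracle of [2] and the gain-times-need criterion of Mattar and Daw [6] are also myopic. Li and Littman [7] prove convergence of prioritized sweeping without a rate. Frommer and Szyld [8] give convergence bounds for randomized and greedy relaxation of linear systems. Ordering heuristics are studied in [9, 10]. Hong et al. [10] observe that the best order depends on the unknown optimal policy. We show that near-optimal scheduling stays hard when the policy is known.

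Several of our tools have precedents. Square-root allocation is classical in broadcast scheduling and replication [11, 12]. For trajectories of length one, Theorem 2 is a form of Arikan's guessing inequality [13]. Path expansions of iterative solvers appear in walk-sum analysis [14]. Our energy argument starts from the classical descent identity for symmetric Gauss–Seidel iteration. The additional step is to express its nonsymmetric remainder through a random ordering. Product constructions were used to prove hardness for shortest common supersequences of explicitly listed strings [15]. Our strings must instead come from a Markov chain that remembers only its last letter.

## 3 Optimal Prioritization over a Training Run

### 3.1 Revisiting On-Policiness and Temporal Ordering

The following examples have one action and unit rewards. Their costs follow from Theorems 1 and 2.

- **A hub.** Every state, including the first, is drawn independently from $\mu$. There are $n$ rare states of mass $1/n^2$, and a hub has the remaining mass. Uniform weights and the on-policy weights $\mu$ both cost exactly $NH$. Weights proportional to $\sqrt\mu$ cost at most $4H$.
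- **A directed cycle.** Take $N=H$ states and a uniform start. The best fixed weights cost $N^2$. Sweeping against the direction of motion costs at most $2N$.
- **A random walk on the same cycle.** The occupancy, the values and the initial TD errors are unchanged. Now every strategy costs $\Omega(N^2/\log N)$.

So on-policiness should enter fixed weights through a square root, and the benefit of changing the weights depends on the direction of motion.

### 3.2 Replay as a Subsequence Problem

A *stopped chain* has a finite alphabet, an initial law $\rho$ and a substochastic matrix $M$, and stops almost surely. Its output is the visited word $X_1\cdots X_\ell$. Write $v(x)$ for the expected number of visits to $x$, and $F(x,y)=v(x)M(x,y)$ for the expected number of steps from $x$ to $y$. Letters with $v(x)=0$ are discarded.

**Definition 1 (Credit trajectory).** The credit trajectory equals $x_1\cdots x_\ell$ with probability
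$$\frac{1}{\eta^*}\Pr_{\pi^*}(x_1,\dots,x_\ell)\,\gamma^{\ell-1}r(x_\ell).$$

By telescoping, it is the output of the stopped chain with
$$\rho(x)=\frac{\Pr_{\pi^*}(x_1=x)Q^*(x)}{\eta^*},\qquad M(x,y)=\frac{\gamma P(x,y)Q^*(y)}{Q^*(x)},\qquad v(x)=\frac{Hd^{\pi^*}(x)Q^*(x)}{\eta^*}.$$

Draw letters $\sigma_t\sim w_t$ independently of each other and of the trajectory. Let $\bar\varepsilon_t$ be the probability that $\sigma_1\cdots\sigma_t$ does not contain the reversed credit trajectory. Put $\bar C(w)=\sum_{t\ge0}\bar\varepsilon_t$.

**Theorem 1.**

1. Every strategy satisfies $\zeta\bar\varepsilon_t\le\varepsilon_t\le\bar\varepsilon_t$.
2. For fixed weights, $\bar C(w)=\sum_xv(x)/w(x)$. The minimum is $\Phi=(\sum_x\sqrt{v(x)})^2$, attained by
$$w^*(x)\propto\sqrt{d^{\pi^*}(x)\,Q^*(x)}.\tag{2}$$
3. For repeated sweeps in an order $\prec$, we have $\sum_{k\ge0}\bar\varepsilon_{kN}=1+\sum_{x\preceq y}F(x,y)$.

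The proof is in Appendix A.

### 3.3 Prioritization Using Fixed Weights

For an order $\prec$, let $\mathrm{sgn}_\prec(x,y)$ be $1$ if $y\prec x$, $-1$ if $x\prec y$, and $0$ if $x=y$. Let $\mathrm{hit}(S)$ be the probability that the trajectory visits $S$.

**Definition 2 (Temporal ordering coefficient).** Define
$$J(\prec,S)=\sum_{x\in S\text{ or }y\in S}F(x,y)\,\mathrm{sgn}_\prec(x,y),\qquad \Gamma=\max_{\prec,\ S\ne\emptyset}\frac{J(\prec,S)}{\mathrm{hit}(S)}.$$

Thus $\Gamma$ is the largest expected excess of descending over ascending steps that touch a region, given that the region is visited.

**Theorem 2.** Every strategy satisfies
$$\bar C(w)\ge\frac{\Phi}{4(1+2\Gamma)\ln(6N^2H)}.$$
Consequently, if $\zeta>0$,
$$C(w^*)\le\frac{4(1+2\Gamma)\ln(6N^2H)}{\zeta}\,\mathrm{OPT}.$$
Moreover, $\Gamma\le H(2+\ln(H/q))$, where $q=\min\{Q^*(x):v(x)>0\}$. With unit rewards, $\Gamma\le H$.

The proof is in Appendix B. Two cases illustrate the bound.

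- **No temporal ordering.** If $F$ is symmetric, then $\Gamma=0$. This holds for a one-action MDP that is reversible with respect to $\mu$ and has $\rho_0\propto\mu r$, since then $d^{\pi^*}\propto\mu Q^*$. No use of TD errors, error models or oracles to choose the weights in (1) improves on (2) by more than a logarithmic factor.
- **Strong temporal ordering.** On the directed cycle, sweeping improves on (2) by a factor of at least $H/2$. The linear dependence on $\Gamma$ is therefore necessary.

### 3.4 Prioritization Using Temporal Structure

A *scheduler* is a deterministic algorithm that receives a complete rational MDP and outputs a strategy. It must produce $w_t$ in time polynomial in the input size and $t$. It has *ratio* $A(N,H)$ if $C(w)\le A(N,H)\,\mathrm{OPT}$ on every one-action MDP with unit rewards. Write QP for deterministic quasi-polynomial time.

**Theorem 3.** There is a constant $c>0$ such that:

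1. no scheduler has ratio $O(H^c)$, unless P = NP;
2. for every $\delta\in(0,1)$, no scheduler has ratio $O\big(H^c\,2^{(\log N)^{1-\delta}}\big)$, unless NP $\subseteq$ QP.

Under the Unique Games Conjecture (UGC) [16], both statements hold for every $c<1$.

The difficulty persists when the value gap is replaced by actual regret. Let $\pi_t^{\rm soft}(a\mid s)\propto\exp Q_t(s,a)$, as in [1].

**Corollary 1.** Let $c$ be as in Theorem 3, so that any $c<1$ is allowed under UGC. Unless P = NP, no polynomial-time algorithm, given an MDP and an integer $T$, distinguishes the following cases:

- some strategy gives $\mathrm{Regret}(\pi_T^{\rm soft})\le0.05\,\eta^*$;
- every strategy gives $\mathrm{Regret}(\pi_t^{\rm soft})\ge0.95\,\eta^*$ for all $t\le H^cT$.

Both proofs are in Appendix C. We encode a hard graph problem in a stopped chain and repeatedly substitute the chain into itself. Each substitution multiplies the gap between the two cases.

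### 3.5 Comparison between Fixed and Adaptive Weights

The weights (2) can be computed to within a factor of two in polynomial time. By Theorem 1(2), this rounding at most doubles $\bar C$. Theorem 2 then gives a scheduler with ratio $O(H\log(NH))$.

Under UGC and NP $\not\subseteq$ QP, Theorem 3 excludes $H^c\operatorname{polylog}N$ for every $c<1$. An efficient adaptive rule may do much better on particular MDPs, but it cannot improve the worst-case horizon exponent of these fixed weights.

## 4 Conclusion and Future Work

For tabular replay with exact targets, we obtained a closed-form rule, a bound on the gain from adaptivity, and a hardness result that conditionally matches the rule's horizon exponent.

Several questions remain. The rule uses $d^{\pi^*}$ and $Q^*$, and we do not analyze their estimation. With several actions, its guarantee loses a factor $1/\zeta$ and concerns the value gap rather than regret itself. We do not treat sampling noise or function approximation. We also do not know whether the exponent in Theorem 3 can approach one without UGC.

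## A Proof of Theorem 1

Fix any stopped chain and a word $\sigma$. Let $e_t(x)$ be the probability, starting the chain at $x$, that $\sigma_1\cdots\sigma_t$ does not contain the reversed output.

**Lemma 1.** We have $e_0=1$ and
$$e_t(x)=\begin{cases}(Me_{t-1})(x)&\text{if }\sigma_t=x,\\ e_{t-1}(x)&\text{otherwise.}\end{cases}$$
Furthermore, $Me_t\le e_t\le e_{t-1}$.

*Proof.* The reversed output ends in $x$. If $\sigma_t\ne x$, the new letter does not affect containment. If $\sigma_t=x$, containment holds exactly when $\sigma_1\cdots\sigma_{t-1}$ contains $X_\ell\cdots X_2$, which is empty when $\ell=1$. This proves the recursion. Starting from $Me_0\le e_0$, induction gives $Me_t\le Me_{t-1}\le e_t\le e_{t-1}$. ∎

*Proof of Theorem 1.* Let $q_t$ follow (1) with $\mathcal B^*$ replaced by $\mathcal B^{\pi^*}Q=r+\gamma PQ$. On $\{v>0\}$, the relative error $1-q_t/Q^*$ starts at one and is multiplied at step $t$ by $I-\mathrm{Diag}(w_t)(I-M)$. This is the expectation of the matrix in Lemma 1. By independence of the letters,
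$$\bar\varepsilon_t=1-\mathbb E_{s\sim\rho_0}q_t(s,\pi^*(s))/\eta^*.$$
Monotonicity gives $Q_t\ge q_t\ge0$, so $\varepsilon_t\le\bar\varepsilon_t$.

Put $U_t=(1-\zeta)Q^*+\zeta q_t$. Clearly $Q_0\le U_0$. Suppose $Q_t\le U_t$. Every $a\ne\pi^*(s)$ has $Q_t(s,a)\le(1-\zeta)V^*(s)$, so
$$\max_aQ_t(s,a)\le U_t(s,\pi^*(s)).\tag{3}$$
Thus $\mathcal B^*Q_t\le(1-\zeta)Q^*+\zeta\mathcal B^{\pi^*}q_t$, which gives $Q_{t+1}\le U_{t+1}$. Averaging (3) over $\rho_0$ proves $\varepsilon_t\ge\zeta\bar\varepsilon_t$.

For part 2, $\bar C$ is the expected time until $\sigma$ contains the reversed trajectory. With fixed weights, waiting for a letter $x$ takes expected time $1/w(x)$. Summing over visits gives the formula, and Cauchy–Schwarz gives the minimum.

For part 3, the letter $X_i$ is matched in the same sweep as $X_{i+1}$ exactly when $X_{i+1}\prec X_i$. The number of sweeps needed is $1+\#\{i:X_i\preceq X_{i+1}\}$. Take expectations. ∎

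## B Proof of Theorem 2

Lemmas 2 and 3 hold for any stopped chain and any infinite word with $e_t\to0$. Write $\bar\varepsilon_t=\langle\rho,e_t\rangle$ and $\Delta_t=e_{t-1}(\sigma_t)-e_t(\sigma_t)$, with $\Delta_t=0$ for letters outside the alphabet.

By Lemma 1, the process $i\mapsto e_t(X_i)$, set to zero after stopping, is a nonnegative supermartingale. Hence, for any word,
$$u\cdot\mathrm{hit}(\{e_t\ge u\})\le\bar\varepsilon_t\qquad(u>0).\tag{4}$$

Let $\tau_x$ be independent random times with $\Pr(\tau_x>t)=e_t(x)$. They are distinct, because $\tau_x=t$ requires $\sigma_t=x$.

**Lemma 2 (Energy inequality).** For every integer $s\ge0$,
$$\sum_{t>s}v(\sigma_t)\Delta_t^2\le\bar\varepsilon_s+A_s,$$
where
$$A_s=\sum_{x\ne y}F(x,y)\big[\Pr(s<\tau_y<\tau_x)-\Pr(s<\tau_x<\tau_y)\big].$$
In particular, $\sum_tv(\sigma_t)\Delta_t^2\le1+\max_\prec\sum_{x,y}F(x,y)\,\mathrm{sgn}_\prec(x,y)$.

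*Proof.* Define
$$\mathcal E(e)=\sum_xv(x)e(x)(e-Me)(x)=\sum_xv(x)e(x)^2-\sum_{x,y}F(x,y)e(x)e(y).$$
Let $x=\sigma_t$. Since $v(x)\Delta_t=v(x)e_{t-1}(x)-\sum_yF(x,y)e_{t-1}(y)$, expansion gives
$$\mathcal E(e_{t-1})-\mathcal E(e_t)=\big(v(x)+F(x,x)\big)\Delta_t^2+\Delta_t\sum_{y\ne x}\big(F(x,y)-F(y,x)\big)e_{t-1}(y).$$
For $y\ne x$, we have $\Delta_te_{t-1}(y)=\Pr(\tau_x=t<\tau_y)$. The last term therefore sums over $t>s$ to $-A_s$. This bounds $\sum_{t>s}v(\sigma_t)\Delta_t^2$ by $\mathcal E(e_s)+A_s$.

Since $e_s\le1$, $e_s-Me_s\ge0$ and $v^\top(I-M)=\rho^\top$, we have $\mathcal E(e_s)\le\bar\varepsilon_s$. Finally, $A_0$ is the expectation of $\sum F\,\mathrm{sgn}_\prec$ for the order induced by the $\tau_x$. ∎

**Lemma 3.** $A_s\le2\Gamma\bar\varepsilon_s$.

*Proof.* Write $e=e_s$. Order the letters by independent samples of $\tau_x$ conditioned on $\tau_x>s$, placing letters with $e(x)=0$ arbitrarily. Then
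$$A_s=\mathbb E\sum_{x,y}F(x,y)e(x)e(y)\,\mathrm{sgn}_\prec(x,y).$$
We bound the sum for each fixed order.

For $S\subseteq S'$, let $K(S,S')$ be the sum of $F\,\mathrm{sgn}_\prec$ over pairs with both ends in $S'$ and at least one end in $S$. Move the complement of $S'$ to the bottom of the order, or to the top. The two resulting values of $J(\cdot,S)$ have average $K(S,S')$. Hence $K(S,S')\le\Gamma\,\mathrm{hit}(S)$.

Let $S_u=\{e>u\}$. Writing each factor $e$ as the integral of its level sets gives
$$\sum_{x,y}F(x,y)e(x)e(y)\,\mathrm{sgn}_\prec(x,y)=\int_0^1\!\!\int_0^u\big[K(S_u,S_{u'})+K(S_u,S_u)\big]\,du'\,du.$$
This is at most $2\Gamma\int_0^1u\,\mathrm{hit}(S_u)\,du$, which is at most $2\Gamma\bar\varepsilon_s$ by (4). ∎

*Proof of Theorem 2.* The cost $\bar C(w)$ is an average over words, so it suffices to treat a word of finite cost $\bar C$. For this word $\bar\varepsilon_t\to0$, and (4) gives $e_t\to0$. Summing Lemmas 2 and 3 over $s$ yields
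$$\sum_{t\ge1}t\,v(\sigma_t)\Delta_t^2\le(1+2\Gamma)\bar C.$$

Let $T=\lceil N^2H\rceil$. Telescoping at each letter gives
$$\sqrt\Phi=\sum_{t\le T}\sqrt{v(\sigma_t)}\,\Delta_t+\sum_x\sqrt{v(x)}\,e_T(x).$$
By Cauchy–Schwarz, the first sum is at most $\sqrt{(1+2\Gamma)\bar C(1+\ln T)}$.

For the second sum, $\sum_jM^j(x,x)\le\sum_j\gamma^jP^j(x,x)\le H$, so $v(x)\le H\,\mathrm{hit}(\{x\})$. Using (4) and the monotonicity of $\bar\varepsilon_t$,
$$v(x)e_T(x)^2\le H\bar\varepsilon_T\le H\bar C/T\le\bar C/N^2.$$
The second sum is thus at most $\sqrt{\bar C}$. Since $1+\ln T\le\ln(6N^2H)$, the lower bound follows. Theorem 1 gives $C(w^*)\le\Phi$ and $C(w)\ge\zeta\bar C(w)$, which proves the ratio.

Every step touching $S$ ends at or after the first visit to $S$. By the Markov property, $\Gamma\le\max_x\mathbb E_x\ell$. With unit rewards, this expectation is $H$. In general, $\Pr_x(\ell>j)\le\min\{1,\gamma^jH/q\}$, and summing gives $\mathbb E_x\ell\le\lceil H\ln(H/q)\rceil+H$. ∎

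## C Proof of Theorem 3 and Corollary 1

We use two published hardness results.

**Fact 1 [17].** For some $c_1>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a $c_1$ fraction of the edges monochromatic.

**Fact 2 [18].** Assume UGC and fix $\xi>0$. Given a weighted loopless digraph of total weight one, it is NP-hard to distinguish whether some vertex order has forward weight at least $1-\xi$, or every order has forward weight at most $1/2+\xi$.

The first alternative in each fact is the YES case.

The reversed output of a stopped chain is itself the output of a stopped chain. Its initial law is $v(x)(1-\sum_yM(x,y))$, its transition matrix is $F(y,x)/v(x)$, and its stopping probability is $\rho(x)/v(x)$. This follows by multiplying the probabilities along a word. We therefore work with outputs read forwards and reverse the chain at the end.

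### C.1 Amplification

A *block* is a stopped chain on $n$ letters with mean output length $\lambda\le n$. Fix $b>0$, $\varphi,\theta\in(0,1)$ and an integer $m\ge2$, with
$$g:=\frac{(1-\theta)b}{m}>1.$$
Set
$$L=\Big\lceil\frac{2}{\theta\varphi}\ln\frac{8\lambda}{\varphi}\Big\rceil,\qquad a=Lmn,\qquad R=ga.$$

The block is *hard* if every word of length at most $bn$ fails to contain its output with probability at least $\varphi$.

Given an order of the letters, let $B$ count the output steps $x_j\to x_{j+1}$ with $x_{j+1}\preceq x_j$. The block is *easy* if there are an order, numbers $\kappa,\psi\in(0,1]$ and a nondecreasing function $f$ on the nonnegative integers such that
$$f(0)=1,\qquad f(j)\ge1+j,\qquad f(i+j)\le f(i)f(j),\qquad f(\lfloor j/m\rfloor)-1\le\kappa(f(j)-1),\tag{5}$$
$$2L\kappa\,\big(\mathbb E[f(B)(1+\psi)^\ell]-1\big)\le\psi.\tag{6}$$

Define chains $\mathcal C_d$ recursively. The chain $\mathcal C_0$ outputs one fixed letter. To run $\mathcal C_d$, run $L$ independent blocks in succession. Whenever block $i$ produces $x$, run an independent copy of $\mathcal C_{d-1}$ and attach the label $(i,x)$ to each of its letters. The current labeled letter determines the law of the next one. Thus $\mathcal C_d$ is a stopped chain with $(Ln)^d$ letters and mean length $(L\lambda)^d$.

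**Lemma 4.** If the block is hard, every word of length less than $R^d$ contains the output of $\mathcal C_d$ with probability at most $\omega:=\varphi/(8\lambda)\le1/8$.

*Proof.* For $d=0$ the word is empty. For the induction step, fix a word $\sigma$ and let $K=\lceil R^{d-1}\rceil$. For each $(i,x)$, mark every $K$-th letter of $\sigma$ among those with this label. Let $\sigma^{(i)}$ list the $x$-labels of the marked letters of block $i$. There are fewer than $R=(1-\theta)Lbn$ marks. Hence at least $\theta L$ indices $i$ satisfy $|\sigma^{(i)}|\le bn$.

Fix such an $i$ and condition on its block output $x_1\cdots x_\ell$. Match the corresponding inner outputs greedily, from the start of $\sigma$. Call the $j$-th inner output *fast* if the preceding ones have been matched and it fits within the next $K-1$ letters labeled $(i,x_j)$. Given the preceding inner outputs, this has probability at most $\omega$ by induction.

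If all inner outputs are matched and none is fast, each one passes a marked letter with its own label. Then $\sigma^{(i)}$ contains $x_1\cdots x_\ell$. So $\sigma$ contains the $i$-th part of the output with probability at most
$$1-\varphi+\lambda\omega\le1-\varphi/2.$$
The parts are independent, and each must be contained in $\sigma$. The total probability is at most $\exp(-\theta L\varphi/2)\le\omega$. ∎

**Lemma 5.** If the block is easy, there is a word $u_d$ of length $a^d$ with the following property. If $1+Z_d$ is the least number of consecutive copies of $u_d$ that contain the output of $\mathcal C_d$, then $\mathbb EZ_d\le1$.

*Proof.* Let $u_0$ be the single letter. A sweep of block $i$ concatenates the copies of $u_{d-1}$ labeled $(i,x)$, taking $x$ in the given order. The word $u_d$ consists of $m$ sweeps of block 1, then $m$ sweeps of block 2, and so on.

Let $Z^{ij}$ be the value of $Z_{d-1}$ for the $j$-th inner output of block $i$. This output fits in its slots in $1+Z^{ij}$ consecutive sweeps. The next inner output can start in the last of these sweeps, unless the step is counted by $B_i$. Likewise, block $i+1$ can start in the copy of $u_d$ where block $i$ ends. Therefore
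$$Z_d\le\sum_{i=1}^L\Big\lfloor\frac{B_i+\sum_jZ^{ij}}{m}\Big\rfloor.$$

We have $\mathbb Ef(Z_0)=1$. If $\mathbb Ef(Z_{d-1})\le1+\psi$, then independence, (5) and (6) give
$$\mathbb Ef(Z_d)\le\Big(1+\kappa\big(\mathbb E[f(B)(1+\psi)^\ell]-1\big)\Big)^L\le e^{\psi/2}\le1+\psi.$$
Since $f(j)\ge1+j$, we obtain $\mathbb EZ_d\le\psi\le1$. ∎

### C.2 Two Families of Blocks

In the next two lemmas, $\lambda,b,\varphi,\theta,m$ are constants independent of the instance.

**Lemma 6.** For suitable constants, an instance of Fact 1 can be converted in polynomial time to a block that is easy in the YES case and hard in the NO case.

*Proof.* Let the input graph have $n_1$ vertices. Its Cartesian product $G$ with a triangle is 7-regular and has $n=3n_1$ vertices. In the YES case $G$ is 3-colorable.

An independent set of $G$ is a proper partial 3-coloring of the input. If it leaves $j$ vertices uncolored, any completion has at most $5j$ monochromatic edges. In the NO case this forces $j\ge c_1n_1/2$. The independence number of $G$ is then at most $(1/3-3c_0)n$, where $c_0=c_1/18$.

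The block is a random walk on $G$ from a uniform vertex, continued after each letter with a rational probability $p\le1/8$. Thus $\lambda=1/(1-p)$. Choose a multiple $k$ of 3 with $c_0k\ge4$, and put
$$b=(2/3+2c_0)k,\qquad m=2k/3+2,\qquad\varphi=c_0(p/7)^k.$$
Since $b>m$, we can fix $\theta$ with $g>1$, independently of $p$.

*NO case.* Suppose a word contains every walk with $k$ vertices. For $j\le k$, let $t_j(x)$ be the length of its shortest prefix containing all $j$-vertex walks that end at $x$. The letter at position $t_j(x)$ is $x$. Also,
$$t_{j+1}(x)\ge t_j(x),\qquad t_{j+1}(x)>t_j(y)\quad\text{for every neighbor }y\text{ of }x.$$
The set $\{x:t_{j+1}(x)=t_j(x)\}$ is independent, since adjacent members would satisfy $t_j(x)>t_j(y)>t_j(x)$. Counting distinct positions shows that the word has length at least $(2/3+3c_0)kn$.

A word of length at most $bn$ must therefore miss at least $c_0n$ of these walks. Otherwise, appending the missing walks would contradict the bound. Each walk has probability $(1-p)(p/7)^{k-1}/n\ge(p/7)^k/n$. The block is hard.

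*YES case.* Order the vertices by color. A step counted by $B$ strictly decreases the color, so no three consecutive steps are counted. Hence $B\le2\ell/3$. Take
$$z=(4p)^{-3/2},\qquad f(j)=z^j,\qquad\kappa=z^{1-m}=(4p)^{k+3/2},\qquad\psi=1.$$
Condition (5) holds because $z\ge2$ and $\lfloor j/m\rfloor\le j-m+1$ for $j\ge m$. Furthermore,
$$\mathbb E[z^B2^\ell]\le\sum_{j\ge1}p^{j-1}(4p)^{-j}2^j=1/p.$$
Since $L=O(p^{-k}\ln(1/p))$, the left side of (6) is $O(\sqrt p\ln(1/p))$. A small enough constant $p$ makes the block easy. ∎

**Lemma 7.** For every integer $h>64$ there is $\xi>0$ with the following property. In polynomial time, an instance of Fact 2 can be either decided or converted to a block that is easy in the YES case and hard in the NO case, with
$$\lambda=h,\qquad L=\lceil8\ln(16h)\rceil,\qquad g=h/64.$$

*Proof.* The *advantage* of an order is its forward weight minus its backward weight. In the NO case every advantage is at most $2\xi$.

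*Balancing.* Let $U$ be the set of vertices whose out-weight exceeds their in-weight, and let $\iota$ be the total excess. Placing $U$ first, with random orders inside $U$ and its complement, gives expected advantage $\iota$. If $\iota>2\xi$, answer YES.

Otherwise, add edges of total weight $\iota$ from vertices with excess in-weight to $U$, so that every vertex is balanced. Renormalize and delete isolated vertices. In the YES case, some order now has backward weight at most $3\xi$. In the NO case, every advantage is at most $4\xi$.

*Splitting.* Let $n_0$ be the larger of $h$ and the number of vertices. Split a vertex of out-weight $\mu(x)$ into $\lceil n_0\mu(x)\rceil$ copies. Divide each edge equally among the pairs of copies of its ends. The resulting weights $W$ are balanced, have $n\in[n_0,2n_0]$ vertices, and have out-weights $\mu\le2/n$.

The YES bound persists by keeping copies adjacent. The NO bound persists because the advantage of an order of the copies is the average advantage obtained by choosing one random copy of each vertex.

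The block starts from $\mu$, moves with probabilities $W(x,y)/\mu(x)$, and stops after each letter with probability $1/h$. Thus $v=h\mu$ and $F=(h-1)W$. Take $b=h/16$, $\varphi=\theta=1/2$, $m=2$ and $\xi\le1/(4h)$.

*NO case.* Take a word of length $T\le bn$ and extend it by infinitely many sweeps. Apply Lemma 2 to the reversed block, which has initial law $\mu$ and flow $(h-1)W^\top$. This gives
$$h\sum_t\mu(\sigma_t)\Delta_t^2\le1+4\xi h\le2.$$
The first $T$ letters contain the block output with probability
$$\sum_{t\le T}\mu(\sigma_t)\Delta_t\le\sqrt{\frac{2T}{n}\cdot\frac2h}\le\frac12.$$
The block is hard.

*YES case.* Take $\psi=1/(2h)$, $f(j)=(1+j)^\nu$ and $\kappa=(2/3)^\nu$, where $\nu\ge1$ is large enough that $4L\kappa\le\psi$. Condition (5) holds because $1+\lfloor j/2\rfloor\le\frac23(1+j)$ for $j\ge2$.

The length $\ell$ is geometric, and $\mathbb E(1+\psi)^\ell=(2h+1)/(h+1)<2$. Since $B\le\ell$,
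$$\mathbb E[f(B)(1+\psi)^\ell]\le2+\mathbb E\big[\mathbf 1\{B\ge1\}(1+\ell)^\nu(1+\psi)^\ell\big].$$
The variable $(1+\ell)^\nu(1+\psi)^\ell$ is integrable, and its law depends only on $h$ and $\nu$. For the good order, $\Pr(B\ge1)\le\mathbb EB\le3\xi h$. Choosing $\xi$ small enough therefore makes the last expectation at most one for every instance. This proves (6). ∎

### C.3 From Blocks to MDPs

*Proof of Theorem 3.* Choose $\beta\in(0,1]$ with $g\ge(L\lambda)^\beta$. Lemma 6 provides some such $\beta$. Lemma 7 provides every $\beta<1$ when $h$ is large. We prove both claims for every $c<\beta$.

Set $H=\lceil8(L\lambda)^d\rceil$. The MDP follows the reversal of $\mathcal C_d$ and, when that chain stops, enters an absorbing state $\bot$. Every state has one action and reward one. Thus $N=(Ln)^d+1$ and $Q^*=H$.

The credit trajectory is the MDP trajectory cut at an independent geometric time of mean $H$. Let $Y$ be the output of $\mathcal C_d$. The reversed credit trajectory is either $\bot^jY$ for some $j\ge0$, or a proper suffix of $Y$, in which case we set $j=0$. We have $\mathbb Ej\le H$. The suffix case has probability at most $\mathbb E|Y|/H\le1/8$.

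In the NO case, Lemma 4 and Theorem 1 show that every strategy satisfies
$$\varepsilon_t\ge3/4\qquad\text{for all }t<R^d.\tag{7}$$

In the YES case, repeat the word $\bot^Hu_d$. Its length is at most $9a^d$, since $L\lambda\le a$. At most $j/H+1+Z_d$ repetitions are needed. By Lemma 5, this strategy has cost at most $27a^d$.

Given a scheduler, compute $\sum_{t<R^d}\varepsilon_t$ for its strategy. Building the MDP and computing this sum in rational arithmetic take time polynomial in the input size, $N$ and $R^d$. The sum is at least $\frac34R^d$ in the NO case, and at most $27A(N,H)a^d$ in the YES case. It decides the instance whenever $A(N,H)<g^d/36$. Since $H\le9(L\lambda)^d$, it suffices that
$$A(N,H)<H^\beta/324.\tag{8}$$

If $A=O(H^c)$, a large constant $d$ gives (8), and the procedure runs in polynomial time. This proves part 1.

For part 2, choose an integer $i$ with $i/(i+1)>1-\delta$ and set $d=\lceil(\log n)^i\rceil$. The procedure runs in quasi-polynomial time, and
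$$\log H=\Theta\big((\log N)^{i/(i+1)}\big).$$
Hence $2^{(\log N)^{1-\delta}}=H^{o(1)}$, and (8) holds for all large $n$. Smaller instances are solved by exhaustive search. ∎

*Proof of Corollary 1.* Use the same MDP with a large constant $d$, and change every reward to $12/(H-1)\le1$. Add a new initial state with 401 actions of reward zero. One action, *enter*, leads to the old initial distribution. The other 400 lead to an absorbing state of reward zero. Then $\eta^*=Q^*(\textit{enter})=12$, and
$$\frac{\mathrm{Regret}(\pi_t^{\rm soft})}{\eta^*}=\frac{400}{400+\exp Q_t(\textit{enter})}.$$
The Bellman target of *enter* is $12(1-\varepsilon_t)$, where $\varepsilon_t$ is the gap in the old MDP. Let $T=108a^d+1$.

In the YES case, the strategy of cost at most $27a^d$ has $\varepsilon_{T-1}\le1/4$. One backup of *enter* then gives $Q_T(\textit{enter})\ge9$, so the relative regret is below $0.05$.

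In the NO case, (7) still holds by monotonicity, since weight spent on the new pairs does not update the old ones. For $t\le R^d$, the value $Q_t(\textit{enter})$ is a convex combination of zero and targets at most 3. The relative regret is therefore above $0.95$. Finally, $R^d/T\ge g^d/109\ge H^c$ for large $d$. ∎
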